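# Density deconvolution for arbitrary error distributions when the noise sample consists of the actual errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In deconvolution with unknown error distribution, the auxiliary noise sample is usually independent of the $n$ contaminated observations. We suppose instead that it consists of $M$ of the errors which contaminate them, with the pairing lost. A compactly supported density can then be estimated uniformly over *all* error distributions. For Sobolev regularity $s$, the minimax mean squared risk has the exact order $\{(\log(n/M)+\log\log n)/\log n\}^{2s}$, and the Gaussian law with variance $n/M$ is least favorable. Uniform consistency is therefore possible if and only if $M=n^{1-o(1)}$. With an independent noise sample it is never possible. For $M=n$ we also prove an oracle bound for a penalized estimator, whose effective sample size is governed by the number of unit intervals occupied by the errors. For Cauchy errors the minimax rate improves from logarithmic to $n^{-s/(2s+1)}$.

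**MSC subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Broken sample, deconvolution, minimax rate, noise sample, oracle inequality, unknown error distribution.

**Contents**

1. Introduction
2. Statistical model, estimators and risk bounds
3. Minimax rates and oracle bounds
4. Illustrations
5. Concluding remarks
6. Proofs

## 1. Introduction

This paper asks what happens to deconvolution with a noise sample when that sample is the noise itself. Throughout,
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where the $X_j$ are i.i.d. with density $f$, the $\varepsilon_j$ are i.i.d. with unknown distribution $G$ on $\mathbb R$, and the two sequences are independent. We compare two models.

**Model 1 (noise sample, NS).** One observes the $Y_j$ and an independent sample of size $M$ from $G$.

**Model 2 (shuffled errors, SE).** One observes the two unordered samples $\{Y_1,\dots,Y_n\}$ and $\{\varepsilon_1,\dots,\varepsilon_M\}$, where $M\le n$. It is not known which error belongs to which observation.

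Model 1 is classical, see [6, 13, 16]. Kappus and Mabon [14] proved oracle bounds for it which allow $M<n$ and require no prescribed decay of the characteristic function $f_\varepsilon^*$ of the errors. They motivate small noise samples by viewing $\varepsilon$ as a background signal overlying $X$. Model 2 arises if this background is recorded on some of the same units before the signal is added, and the units cannot be tracked.

The bounds in [14] involve $1/|f_\varepsilon^*|^2$, so they are not uniform in $G$. This cannot be avoided in Model 1, where sufficiently dispersed errors hide $f$ even if $G$ is known. Our main result is that the obstruction can disappear in Model 2. Over a Sobolev ball of compactly supported densities,
$$\inf_{\hat f}\ \sup_{G}\ \sup_{f}\ \mathbb E\|\hat f-f\|^2\ \asymp\ \Big(\frac{\log(n/M)+\log\log n}{\log n}\Big)^{2s},\tag{1}$$
where $G$ ranges over all probability measures on $\mathbb R$. No density, moment, scale bound or lower bound on $|f_\varepsilon^*|$ is assumed.

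Model 2 is a broken sample in the sense of [7]. Testing independence in a broken sample with known joint law is studied in [1, 12]. Estimating a displacement distribution from unmatched point patterns goes back to the $M/G/\infty$ problem, see [4, 10]. The closest work is that of Hoffmann and Trabs [11]. They study pointwise estimation of a dispersal density from unmatched parents and offspring, and find a competition between a direct and an inverse problem, with a rate which is not monotone in the scale. Their main results take the parents, which correspond to our errors, to be completely observed and uniform on a known interval. Here their law is arbitrary and unknown, and only some of them are observed.

The ratio $\log\log n/\log n$ is familiar from deconvolution by analytic continuation or moment matching, see [5, 9, 15, 17]. Those results restrict the errors by a lower bound on $|f_\varepsilon^*|$ near zero or by a tail bound. To the best of our knowledge, (1) is the first deconvolution rate which holds uniformly over all error distributions, and the threshold $M=n^{1-o(1)}$ is new.

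Several tools are borrowed. Identity (2) below is a Fourier version of the covariance formulas in [10, 11]. Extrapolating $f^*$ from low frequencies is the idea of [15]. The second moment calculation in Lemma 6.2 is a simple form of those in [1, 12]. We also use the small-ball method of [20] and the model selection argument of [3]. The main new tool is Proposition 6.3, which bounds the information in Model 2 for every $G$ and every $M$.

Section 2 introduces the estimators behind (1). Section 3 states the main results, and Section 4 works them out for particular error laws. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2. Statistical model, estimators and risk bounds

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$. The Fourier transform of a function or measure is $\mu^*(u)=\int e^{iux}\mu(\mathrm dx)$. We put $f_\varepsilon^*=G^*$ and $f_Y^*=f^*f_\varepsilon^*$, whether or not $G$ has a density. The Kullback–Leibler divergence is $\mathrm{KL}$, and $0/0:=0$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $n$, $M$, $f$ or $G$.

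### 2.2. Statistical model and estimators

We work in the SE-model with $n\ge16$ and $2\le M\le n$. The only assumption is

**(A)** $f$ vanishes outside $[-1,1]$ and $f\le L$.

For $s>0$, let $\mathcal F(s,L)$ be the set of densities which satisfy (A) and $\int(1+u^2)^s|f^*(u)|^2\mathrm du\le L$.

The empirical characteristic functions
$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{iuY_j},\qquad \hat f_\varepsilon^*(u)=\frac1M\sum_{j=1}^Me^{iu\varepsilon_j}$$
can be computed without the pairing. They satisfy
$$\mathbb E\big[\hat f_Y^*(u)\overline{\hat f_\varepsilon^*(u)}\big]=f^*(u)\lambda(u),\qquad \lambda(u):=\frac1n+\frac{n-1}{n}|f_\varepsilon^*(u)|^2.\tag{2}$$
In the NS-model the multiplier would be $|f_\varepsilon^*|^2$. Here it never vanishes, because the two empirical functions share part of their fluctuation. Whether this can be exploited depends on the concentration of the errors, which we measure by
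$$q:=\int_{-1}^1|f_\varepsilon^*(u)|^2\mathrm du,\qquad \hat q:=\int_{-1}^1|\hat f_\varepsilon^*(u)|^2\mathrm du .$$

*Concentrated errors: extrapolation.* Let $\hat\mu$ be a measurable minimizer of $\int_{-1}^1|\hat f_Y^*-\mu^*\hat f_\varepsilon^*|^2$ over the compact set of probability measures $\mu$ on $[-1,1]$. Put $\hat f^*_{\rm EX}:=\hat\mu^*$.

*Dispersed errors: a local ratio.* For $0<w\le1/2$, define
$$\hat\Psi(u):=\int_{u-w}^{u+w}\hat f_Y^*\,\overline{\hat f_\varepsilon^*},\qquad 
\hat\Lambda(u):=\int_{u-w}^{u+w}\Big(\frac1n+\frac{n-1}n\cdot\frac{M|\hat f_\varepsilon^*|^2-1}{M-1}\Big).$$
Let $\hat f^*_{\rm LR}(u)$ be the projection of $\hat\Psi(u)/\hat\Lambda(u)$ onto the closed unit disc, and zero if $\hat\Lambda(u)=0$.

*The combined estimator.* Given an integer $m\ge1$, set $w:=(2m)^{-(2s+1)}$ and $q_0:=(M/n)^2w^3$. Then define
$$\hat f^*:=\hat f^*_{\rm EX}\mathbb 1\{\hat q\ge4q_0\}+\hat f^*_{\rm LR}\mathbb 1\{\hat q<4q_0\},\qquad \hat f_m(x):=\frac1{2\pi}\int_{-m}^me^{-iux}\hat f^*(u)\,\mathrm du.\tag{3}$$
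For $m=0$ we put $\hat f_m:=0$.

### 2.3. Upper risk bounds

**Proposition 2.1.** *Under (A), there is a universal constant $C$ such that the following holds for every $G$.*

*(i) For every integer $m\ge1$ and $|u|\le m$,*
$$\mathbb E|\hat f^*_{\rm EX}(u)-f^*(u)|^2\le C\Big\{2^{-22m}+\frac1M\Big(\frac{44m}q\Big)^{22m}\Big\}.$$

*(ii) For every $0<w\le1/2$ and $u\in\mathbb R$,*
$$\mathbb E|\hat f^*_{\rm LR}(u)-f^*(u)|^2\le C\Big\{w^2+\frac1M+\frac nM\sqrt{\frac qw}\Big\}.$$

**Remark 1.** Part (i) also holds in the NS-model, but part (ii) has no counterpart there. It does not deteriorate with the frequency, and it improves as $|f_\varepsilon^*|$ gets smaller. The two bounds depend on $q$ in opposite directions, so that every error law is covered by one of them.

## 3. Minimax rates and oracle bounds

### 3.1. The distribution-free rate

Define
$$\kappa:=\frac{\log n}{\log(n/M)+\log\log n}\in[\tfrac12,\log n],\qquad 
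\mathcal R(G):=\inf_{\hat f}\sup_{f\in\mathcal F(s,L)}\mathbb E_{f,G}\|\hat f-f\|^2 .$$
The estimators in the definition of $\mathcal R(G)$ may depend on $G$. In all lower bounds, $L$ is assumed to exceed a constant depending only on $s$.

**Theorem 3.1.** *Let $s>0$. There are positive constants $c_1,c,C$, depending only on $s$ and $L$, such that for all $n\ge16$ and $2\le M\le n$:*

*(i) The estimator (3) with $m=\lfloor c_1\kappa\rfloor$ satisfies*
$$\sup_G\sup_{f\in\mathcal F(s,L)}\mathbb E_{f,G}\|\hat f_m-f\|^2\le C\kappa^{-2s},$$
*where $G$ ranges over all probability measures on $\mathbb R$.*

*(ii) For $G=\mathcal N(0,n/M)$, one has $\mathcal R(G)\ge c\kappa^{-2s}$.*

**Remark 2.** The theorem proves (1). Since the lower bound holds for known $G$, no additional independent noise sample can improve the rate.

For $M\ge n/(\log n)^a$ with $a$ fixed, the rate is $(\log\log n/\log n)^{2s}$. Up to constants, no error law is then worse than the standard Gaussian. For $M\asymp n^{1-\gamma}$ with $\gamma\in(0,1)$ fixed, the minimax risk stays of order $\gamma^{2s}$.

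In the NS-model, the supremum over $G$ of the minimax risk is bounded away from zero for all $n$ and $M$. This is shown in Section 6.4.

### 3.2. Data driven selection when all errors are observed

Many error laws are much more favorable than the Gaussian. We now take $M=n$ and construct an estimator which profits from this without knowing $G$ or $s$.

Let $S_m\subset\mathbb L^2([-2,2])$ be the real span of $\cos(\pi lx/2)$ and $\sin(\pi lx/2)$, $0\le l\le m$, with all functions extended by zero. Let $\Pi_m$ be the orthogonal projection onto $S_m$, and $f_m:=\Pi_mf$. For $t\in\mathbb L^2([-2,2])$, put
$$Tt(y):=\sum_{j=1}^nt(y-\varepsilon_j),\qquad N(y):=\#\{j:|y-\varepsilon_j|\le2\},\qquad\Gamma(t):=\int\frac{(Tt)^2}{N}.$$
The *empirical effective sample size* is
$$\hat K:=\max\{b\in\{0,2,4,\dots\}:\ \Gamma(t)\ge b\|t\|^2\text{ for all }t\in S_{11b}\}.$$
The Cauchy–Schwarz inequality gives $\Gamma(t)\le n\|t\|^2$, so $\hat K\le n$.

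If $\hat K<4\vee\log n$, we set $\tilde f:=0$. Otherwise let $b=\hat K$. Let $V$ be a random variable with density proportional to $(\sin(u/b)/(u/b))^b$, and define the kernel
$$\rho(x):=\mathbb E[e^{ixV}]\,\frac{1-\cos(8bx)}{8\pi bx^2}.$$
We regress the smoothed observations on the errors:
$$Z(y):=\sum_{j=1}^n\rho(y-Y_j),\qquad\hat\theta:=\operatorname*{argmin}_{t\in S_{11b}}\int\frac{(Z-Tt)^2}{N}.$$
For $m\le b$, let $\tilde f_m$ be obtained from $\Pi_m\hat\theta$ by dividing the coefficients of index $l$ by $\rho^*(\pi l/2)$. With $\mathcal M:=\{1,2,4,8,\dots\}\cap[1,\hat K]$, set
$$\widehat{\rm pen}(m):=\frac{768\,Lm}{\hat K},\qquad\hat m:=\operatorname*{argmin}_{m\in\mathcal M}\big\{-\|\tilde f_m\|^2+\widehat{\rm pen}(m)\big\},\qquad\tilde f:=\tilde f_{\hat m}.$$

The deterministic counterparts of $\hat K$ are occupancy numbers. Let $p_i:=G([i,i+1))$. For $A\ge1$, call $i\in\mathbb Z$ *$A$-regular* if $\sum_{|i'-i|\le4}p_{i'}\le Ap_i$. Define
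$$K_n:=\sum_{i\in\mathbb Z}(1\wedge np_i),\qquad K_{n,A}:=\sum_{i\ A\text{-regular}}(1\wedge np_i).$$
Up to constants, $K_n$ is the expected number of unit intervals which contain an error.

**Theorem 3.2.** *Let $M=n$, assume (A), and let $G$ be arbitrary.*

*(i) On $\{\hat K\ge4\vee\log n\}$, for a universal constant $C$,*
$$\mathbb E\big[\|\tilde f-f\|^2\,\big|\,\varepsilon_1,\dots,\varepsilon_n\big]\le3\min_{m\in\mathcal M}\big\{\|f-f_m\|^2+\widehat{\rm pen}(m)\big\}+\frac{CL\log\hat K}{\hat K}.$$

*(ii) For each $A\ge1$ there is $c=c(A)>0$ with*
$$\mathbb P(\hat K<cK_{n,A})\le c^{-1}e^{-cK_{n,A}}.$$
*Moreover, $K_{n,18}\le K_n\le CK_{n,18}\log n$ for a universal constant $C$.*

*(iii) There is a constant $C_A$ such that, if $K_{n,A}\ge C_A\log n$, then for every $s>0$,*
$$\sup_{f\in\mathcal F(s,L)}\mathbb E\|\tilde f-f\|^2\le C(s,L,A)\,K_{n,A}^{-2s/(2s+1)}.$$

We say that $G$ *has a Gaussian component* if $G=G_0*\mathcal N(0,1)$ for some probability measure $G_0$.

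**Corollary 3.3.** *Let $M=n$, so that $\kappa=\log n/\log\log n$. For every $G$ with a Gaussian component,*
$$c\big(\kappa\vee K_n^{1/(2s+1)}\big)^{-2s}\le\mathcal R(G)\le C\big(\kappa\vee K_{n,A}^{1/(2s+1)}\big)^{-2s},$$
*with constants depending only on $s,L,A$. The upper bound holds for all $G$.*

**Remark 3.** In terms of risk, the shuffled errors are worth about one clean observation of $X$ per occupied interval. For $A=18$ the two sides of the corollary differ by at most a factor of order $\log n$. They match whenever $K_{n,A}\asymp K_n$.

The bound for the pair-counting estimator in [11] contains a further term, of order $n/K_n^2$ in our notation. No such term arises here. Since the model and the loss in [11] differ from ours, we draw no conclusion about the lower bound stated there.

## 4. Illustrations

The following examples are analytical, and $M=n$ throughout. In the NS-model, lower bounds hold for noise samples of any size.

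### 4.1. Effect of the variance

**Corollary 4.1.** *Uniformly in $\sigma\ge1$,*
$$\mathcal R(\mathcal N(0,\sigma^2))\asymp\min\Big\{\Big(\frac{\log\log n}{\log n}\Big)^{2s},\ \Big(n\wedge\sigma\sqrt{\log(e+n/\sigma)}\Big)^{-\frac{2s}{2s+1}}\Big\}.$$

Beyond unit variance, more Gaussian noise never worsens the order of the risk, and eventually improves it. For $\sigma=n^\gamma$ with $\gamma>0$, the rate is polynomial. In the NS-model with the same errors, the minimax risk does not tend to zero.

### 4.2. Heavy tails

Polynomial rates also occur for fixed supersmooth error laws.

**Corollary 4.2.** *(i) If $G$ has a Gaussian component and $p_i\asymp(1+|i|)^{-1-\gamma}$ for some $\gamma>0$, then, with constants depending on $G$,*
$$\mathcal R(G)\asymp n^{-\frac{2s}{(2s+1)(1+\gamma)}}.$$

*(ii) If $G$ is the standard Cauchy law, then $\mathcal R(G)\asymp n^{-s/(2s+1)}$. In the NS-model the minimax risk is at least $c(\log n)^{-2s}$.*

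## 5. Concluding remarks

An independent noise sample provides information about $G$ only. The actual errors provide more, even without their labels, and this is enough to remove every assumption on $G$.

Some questions remain open. We use the bounded support of $f$ throughout. The estimator in Theorem 3.1 needs $s$, although its proof shows that an upper bound on $s$ suffices. For a given $G$, our sharp results are limited to $M=n$, and a logarithmic gap remains when $K_{n,A}$ and $K_n$ are not comparable. Finally, we do not know whether uniform consistency survives when the i.i.d. errors are replaced by an arbitrary deterministic configuration.

## 6. Proofs

### 6.1. Preliminaries

We use the following published results.

**Lemma 6.1.**

*(i) (Vaaler [18].) The intersection of $[-1,1]^d$ with a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.*

*(ii) (Warren [19].) Let $P_1,\dots,P_R$ be real polynomials of degree at most two in $d\le R$ variables. The vector $(\mathbb 1\{P_i(t)>0\})_{i\le R}$ takes at most $(8eR/d)^d$ values.*

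*(iii) (Dubhashi and Ranjan [8].) Let $R$ be the number of sets in a finite disjoint family which are hit by an i.i.d. sample. Then $\mathbb P(R\le\mathbb ER/2)\le e^{-\mathbb ER/8}$.*

*(iv) (Fano.) If $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le D$ for $i=1,\dots,J$, every test between $\mathbb P_1,\dots,\mathbb P_J$ has average error at least $1-(D+\log2)/\log J$.*

Warren counts sign vectors without zeros. The form in (ii) follows by subtracting a small constant from the $P_i$. Part (iii) is the Chernoff bound for negatively associated indicators. For symmetrization and the bounded differences inequality, we refer to [2].

We also note that
$$\|f-f_m\|^2\le C(s,L)\,m^{-2s}\quad\text{for }f\in\mathcal F(s,L).\tag{4}$$
Indeed, $f=f\chi$ for a fixed smooth compactly supported $\chi$, so $|f^*(u)|^2\le C\int|f^*(v)|^2|\chi^*(u-v)|\,\mathrm dv$. Multiplying by $(1+u^2)^s\le2^s(1+v^2)^s(1+(u-v)^2)^s$ and summing over $u\in\frac\pi2\mathbb Z$ gives (4).

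### 6.2. Proof of the distribution-free upper bound

**Proof of Proposition 2.1(i).** Let $\|\cdot\|_0$ be the norm of $\mathbb L^2([-1,1])$. Put $F:=\hat\mu^*-f^*$ and $\Delta:=\|Ff_\varepsilon^*\|_0$. The function $F$ and all its derivatives are bounded by 2. By the minimizing property of $\hat\mu$,
$$\Delta\le2\|\hat f_Y^*-f^*\hat f_\varepsilon^*\|_0+2\|\hat f_\varepsilon^*-f_\varepsilon^*\|_0\le2\|\hat f_Y^*-f_Y^*\|_0+4\|\hat f_\varepsilon^*-f_\varepsilon^*\|_0 .$$
Hence $\mathbb E\Delta^2\le72/M$.

The set $\{|v|\le1:|f_\varepsilon^*(v)|^2\ge q/4\}$ has measure at least $q/2$, and the integral of $|F|^2$ over it is at most $4\Delta^2/q$. By Markov's inequality, $|F|\le4\Delta/q$ on a compact subset of measure at least $q/4$. Let $k=11m$. In this subset, choose greedily points $u_1<\dots<u_k$ with gaps at least $q/(4k)$.

For $|u|\le m$ we have $|u-u_i|\le2m$. The Lagrange basis polynomials $\ell_i$ of these nodes therefore satisfy
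$$\sum_{i=1}^k|\ell_i(u)|\le\Big(\frac{8mk}q\Big)^{k-1}\sum_{i=1}^k\frac1{(i-1)!(k-i)!}=\frac{(16mk/q)^{k-1}}{(k-1)!}\le\Big(\frac{44m}q\Big)^{k-1},$$
where we used $(k-1)!\ge(k/e)^{k-1}$. By the Hermite–Genocchi formula, the interpolation error at $u$ is at most $2(2m)^k/k!\le2(2em/k)^k\le2^{1-k}$. Thus
$$|F(u)|\le2^{1-k}+\Delta(44m/q)^k.$$
Squaring and taking expectations gives the claim. □

**Proof of Proposition 2.1(ii).** Fix $u$. Let $I=[u-w,u+w]$, $D(z)=\int_Ie^{ivz}\mathrm dv$ and $\Lambda=\int_I\lambda$. Then $\Lambda\ge2w/n$ and $\Lambda\ge\int_I|f_\varepsilon^*|^2$. We have
$$\hat\Psi=\frac1{nM}\sum_{j\le M}D(X_j)+\frac1{nM}\sum_{\substack{l\le M,\ j\le n\\ j\ne l}}D(Y_j-\varepsilon_l),\qquad
\hat\Lambda=\frac{2w}n+\frac{n-1}{nM(M-1)}\sum_{\substack{l,j\le M\\ j\ne l}}D(\varepsilon_j-\varepsilon_l).$$
So $\mathbb E\hat\Lambda=\Lambda$. Since $f^*$ is 1-Lipschitz, (2) gives $|\mathbb E\hat\Psi-f^*(u)\Lambda|\le w\Lambda$.

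We apply the Hoeffding decomposition to each summand of the two double sums. As $|f_Y^*|\le|f_\varepsilon^*|$, each first-order projection has second moment at most
$$\iint_{I^2}|f_\varepsilon^*(v)f_\varepsilon^*(v')f_\varepsilon^*(v-v')|\,\mathrm dv\,\mathrm dv'\le\int_I|f_\varepsilon^*|^2\int_{-2w}^{2w}|f_\varepsilon^*|\le2\Lambda\sqrt{wq}.$$
Each degenerate part has second moment at most $\iint_{I^2}|f_\varepsilon^*(v-v')|^2\le2wq$. The degenerate parts for $(l,j)$ and $(l',j')$ are uncorrelated unless $\{l,j\}=\{l',j'\}$. With $\eta:=(n/M)\sqrt{q/w}$, it follows that
$$\operatorname{Var}\hat\Psi+\operatorname{Var}\hat\Lambda\le C\Big(\frac{w^2}{n^2M}+\frac{\Lambda\sqrt{wq}}M+\frac{wq}{M^2}\Big)\le C\Lambda^2\Big(\frac1M+\eta+\eta^2\Big).$$

If $\hat\Lambda\ge\Lambda/2$, the estimation error is at most $2|\hat\Psi-f^*(u)\hat\Lambda|/\Lambda$. Otherwise it is at most $2\le4|\hat\Lambda-\Lambda|/\Lambda$. Its mean square is thus at most $C(w^2+M^{-1}+\eta+\eta^2)$. Since it is also at most 4, the term $\eta^2$ can be dropped. □

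**Proof of Theorem 3.1(i).** If $m=0$, then $\kappa<1/c_1$ and the risk is at most $L$. Let $m\ge1$.

Suppose that (3) selects $\hat f^*_{\rm EX}$ although $q<q_0$, or $\hat f^*_{\rm LR}$ although $q>9q_0$. Then
$$\|\hat f_\varepsilon^*-f_\varepsilon^*\|_0\ge|\hat q^{1/2}-q^{1/2}|\ge q_0^{1/2}.$$
This has probability at most $2/(Mq_0)$, and $|\hat f^*-f^*|\le2$ always holds. In the remaining cases, we use Proposition 2.1(i) with $q\ge q_0$, or (ii) with $(n/M)\sqrt{q/w}\le3w$. For $|u|\le m$, this yields
$$\mathbb E|\hat f^*(u)-f^*(u)|^2\le C\big\{m^{-2s-1}+M^{-1}(44m/q_0)^{22m}\big\}.$$
By Parseval's identity and the Sobolev condition,
$$\mathbb E\|\hat f_m-f\|^2\le Cm^{-2s}+CmM^{-1}(44m/q_0)^{22m}.$$

Take $c_1\le1/2$. Then $\kappa\ge2$, so $M\ge\sqrt n$. Since $m\le\log n$,
$$\log(44m/q_0)\le C_s\{\log(n/M)+\log\log n\}=C_s(\log n)/\kappa .$$
If also $22C_sc_1\le1/4$, the last term in the risk bound is at most $Cn^{-1/4}\log n\le C\kappa^{-2s}$. Finally, $m\ge c_1\kappa/2$. □

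### 6.3. An auxiliary result: the information in a shuffled sample

In Sections 6.3 and 6.4 we allow $0\le M\le n$.

**Lemma 6.2.** *Consider two laws for the pair $(\varepsilon,Y)$ of the form*
$$P_0=P_\partial+\sum_i\pi_i\,\mu_i\otimes\nu_i,\qquad P_1=P_\partial+\sum_i\pi_i(1+a_i)\,\mu_i\otimes\nu_i .$$
*Here $P_\partial$ is a nonnegative measure, the sum is countable, $\pi_i>0$, the $\mu_i,\nu_i$ are probability measures, and $|a_i(e,y)|\le1/10$. Put $\alpha_i(e)=\int a_i\,\mathrm d\nu_i$ and $\beta_i(y)=\int a_i\,\mathrm d\mu_i$. Let $\|\cdot\|_i$ be the norm of $\mathbb L^2(\mu_i\otimes\nu_i)$.*

*Let $\mathbb P_0,\mathbb P_1$ be the laws of the unordered samples $\{\varepsilon_j\}_{j\le M}$, $\{Y_j\}_{j\le n}$ obtained from $n$ i.i.d. pairs. Then*
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le n\sum_i\pi_i\big(\|\alpha_i\|_i^2+\|\beta_i\|_i^2\big)+C\frac Mn\sum_i(1\wedge n\pi_i)\|a_i\|_i^2 .$$

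**Proof.** Give each pair a label, $i$ or $\partial$, indicating its mixture component. Let $N_i$ count the indices $j\le n$ with label $i$, and $M_i$ those with $j\le M$. We reveal:

- all labels, and all pairs with label $\partial$;
- for each $i$, the $M_i$ observed errors with this label;
- for each $i$, the $N_i$ values $Y_j$ with this label, in uniformly random order.

The original data are a function of the revealed data, so this can only increase the divergence.

Let $\gamma_i=\int a_i\,\mathrm d(\mu_i\otimes\nu_i)$. Under $P_1$, a pair with label $i$ has marginals $\mu_i'=\frac{1+\alpha_i}{1+\gamma_i}\mu_i$ and $\nu_i'=\frac{1+\beta_i}{1+\gamma_i}\nu_i$. Its density with respect to $\mu_i'\otimes\nu_i'$ is
$$1+a_i'=\frac{(1+a_i)(1+\gamma_i)}{(1+\alpha_i)(1+\beta_i)}.$$
The function $a_i'$ integrates to zero in each variable, and $|a_i'|\le1/2$. Also $|a_i'|\le C(|a_i|+|\alpha_i|+|\beta_i|+|\gamma_i|)$. Jensen's inequality gives
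$$v_i:=\int a_i'^2\,\mathrm d(\mu_i'\otimes\nu_i')\le\tfrac14\wedge C\|a_i\|_i^2.$$

Given the labels, the classes are independent, and class $\partial$ has the same law under both hypotheses. Let $\mathbb Q_i$ be the conditional law, under $P_1$, of the revealed data of class $i$. This class contributes to the divergence the amount
$$\mathrm{KL}\big(\mathbb Q_i\,\big\|\,\mu_i'^{\otimes M_i}\otimes\nu_i'^{\otimes N_i}\big)+M_i\,\mathrm{KL}(\mu_i'\|\mu_i)+N_i\,\mathrm{KL}(\nu_i'\|\nu_i).\tag{5}$$
Take expectations of the last two terms, sum over $i$, and add the divergence of the labels. By the chain rule and $M_i\le N_i$, the total is at most $n$ times the sum of the divergences of (label, $\varepsilon$) and (label, $Y$) for one pair. Since $\mathrm{KL}\le\chi^2$, it is bounded by the first sum in the lemma.

It remains to treat the first term of (5). The likelihood ratio there is the average of $\prod_{l\le M_i}(1+a_i'(e_l,y_{\tau(l)}))$ over all injections $\tau$. Expanding the product, it equals
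$$\sum_{r=0}^{M_i}\binom{N_i}r^{-1}\sum_{|S|=|S'|=r}a_{S,S'}.$$
Here $S\subset\{1,\dots,M_i\}$, $S'\subset\{1,\dots,N_i\}$, and $a_{S,S'}$ is the average of $\prod_{l\in S}a_i'(e_l,y_{\tau(l)})$ over the bijections $\tau:S\to S'$.

Because $a_i'$ is centered in each variable, the $a_{S,S'}$ are orthogonal. Their squared norms are at most $v_i^r$. For $N_i\ge1$, the $\chi^2$-divergence is therefore at most
$$\sum_{r=1}^{M_i}\binom{M_i}r\binom{N_i}r^{-1}v_i^r\le\sum_{r\ge1}\Big(\frac{M_iv_i}{N_i}\Big)^r\le\frac{2M_iv_i}{N_i}.$$
By exchangeability, under $P_1$,
$$\mathbb E[M_i/N_i;\,N_i\ge1]=\frac Mn\,\mathbb P(N_i\ge1)\le\frac{2M}n(1\wedge n\pi_i).$$
Summing over $i$ completes the proof. □

Let $\delta=1/8$. Fix a smooth density $f_0$ supported in $[-1,1]$, with $f_0\ge1/2$ on $[-1/2,1/2]$. For $k\ge1$, let $\mathcal H_k$ be the set of continuous functions which vanish outside $(-\delta,\delta)$ and are orthogonal to the polynomials of degree less than $k$. For $h\in\mathcal H_1$, put
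$$H(x):=\int_{-\infty}^xh,\qquad Q(y):=G((y-\delta,y+\delta]),\qquad\mathcal I_G(h):=\int\frac{(h*G)^2+(H*G)^2}{Q}.$$
If $h\in\mathcal H_k$ with $k\ge2$, then $H\in\mathcal H_{k-1}$. Write $\mathbb P_f$ for the law of the observations.

**Proposition 6.3.** *There is a universal constant $C$ such that, for every $G$ and every $h\in\mathcal H_1$ with $\|h\|_\infty\le1/80$,*
$$\mathrm{KL}(\mathbb P_{f_0+h}\|\mathbb P_{f_0})\le C\Big\{n\,\mathcal I_G(h)+\frac MnK_n\|h\|^2\Big\}.$$

**Proof.** We cut $h(y-e)$ into local pieces. A plain cut would create large marginals at the cut points, so we cancel these by telescoping corrections.

Fix $t\in[0,2\delta)$ and let $t_i=t+2\delta i$. Define
$$J_i=(t_{i-1},t_i],\qquad W_i=(t_i-\delta,t_i+\delta],\qquad U_i=W_{i-1}\cup W_i,$$
and
$$r_i(y):=\frac1{G(W_i)}\int h(y-e)\big(\mathbb 1\{e\le t_i\}-\mathbb 1\{y\le t_i\}\big)G(\mathrm de).$$
The integrand vanishes unless $e,y\in W_i$. Hence $r_i$ is supported in $W_i$, $\|r_i\|_\infty\le\|h\|_\infty$ and $\|r_i\|\le\|h\|$. Since $\int h=0$, we have $\int r_i=-c_i$, where $c_i:=(H*G)(t_i)/Q(t_i)$. Set
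$$d_i(e,y):=\mathbb 1_{J_i}(e)h(y-e)-\mathbb 1_{W_i}(e)r_i(y)+\mathbb 1_{W_{i-1}}(e)r_{i-1}(y).$$
Then $d_i$ vanishes outside $U_i\times U_i$, and $\sum_id_i(e,y)=h(y-e)$. Its marginals are
$$\int d_i\,G(\mathrm de)=\mathbb 1_{J_i}(y)(h*G)(y),\qquad\int d_i\,\mathrm dy=c_i\mathbb 1_{W_i}(e)-c_{i-1}\mathbb 1_{W_{i-1}}(e).\tag{6}$$

Discard the indices with $G(U_i)=0$. Let $\mu_i=G(\cdot\,|\,U_i)$, let $\nu_i$ be uniform on $U_i$, and put $\pi_i=G(U_i)/8$ and $a_i=4d_i$. Since $U_i$ has length $1/2$,
$$\pi_i\,\mu_i\otimes\nu_i=\tfrac14\mathbb 1_{U_i\times U_i}\,G(\mathrm de)\,\mathrm dy .$$
Every point lies in at most two of these squares, and $f_0(y-e)\ge1/2$ on each of them. The laws of $(\varepsilon,Y)$ under $f_0$ and $f_0+h$ thus have the form required in Lemma 6.2, with
$$|a_i|\le8\|h\|_\infty\le1/10,\qquad\|a_i\|_i^2\le128\|h\|^2.$$

By (6), and because $G(U_i)\ge Q$ on $J_i$,
$$\sum_i\pi_i\|\beta_i\|_i^2\le4\int\frac{(h*G)^2}Q,\qquad\sum_i\pi_i\|\alpha_i\|_i^2=16\sum_i\frac{(H*G)(t_i)^2}{Q(t_i)}.$$
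Each $U_i$ meets at most two of the intervals $[l,l+1)$, and each such interval meets a bounded number of the $U_i$. So $\sum_i(1\wedge n\pi_i)\le CK_n$. Apply Lemma 6.2 and average the resulting bound over $t\in[0,2\delta)$. □

### 6.4. Proof of the lower bounds

**Lemma 6.4.** *Let $k\ge4$ be an integer and $B\ge1$. Suppose that*
$$n\,\mathcal I_G(h)\le B\|h\|^2\ \text{ for all }h\in\mathcal H_k,\qquad\frac MnK_n\le Bk^{2s+1}.$$
*Then $\mathcal R(G)\ge c(s,B)\,k^{-2s}$.*

**Proof.** Take a smooth $\psi$ supported in $(0,1)$ with $\|\psi\|=1$. For $z\in[-1,1]^{2k}$, define
$$h_z(x)=c_0k^{-s}\sum_{l=-k}^{k-1}z_l\,\psi(8kx-l).$$
Then $\|h_z\|_\infty\le Cc_0$ and $\|h_z^{(j)}\|\le C_jc_0k^{j-s}$ for all integers $j\ge0$. By Hölder's inequality, $\int(1+u^2)^s|h_z^*|^2\le Cc_0^2$. So for small $c_0$, we have $\|h_z\|_\infty\le1/80$, and $f_0+h_z\in\mathcal F(s,L)$ whenever $\int h_z=0$.

The condition $h_z\in\mathcal H_k$ consists of $k$ linear equations, so it holds on a subspace of dimension $k$. A ball of radius $\sqrt k/5$ in this subspace has volume at most $(2\pi e/25)^{k/2}\le1$. By Lemma 6.1(i), the section of the cube contains $2^k$ points at mutual distance at least $\sqrt k/5$. For two such points,
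$$\|h_z-h_{z'}\|^2=c_0^2k^{-2s}\frac{|z-z'|^2}{8k}\ge\frac{c_0^2k^{-2s}}{200}.$$
Moreover $\|h_z\|^2\le c_0^2k^{-2s}$. Proposition 6.3 gives $\mathrm{KL}(\mathbb P_{f_0+h_z}\|\mathbb P_{f_0})\le CBc_0^2k$, which is at most $\frac14k\log2$ for small $c_0$. By Lemma 6.1(iv), every test between these $2^k$ hypotheses has average error at least $1/2$. The risk is therefore at least $c_0^2k^{-2s}/1600$. □

**Errors with a Gaussian factor.** Let $G=G_0*\mathcal N(0,\sigma^2)$ with $\sigma\ge1$. Its density is $g=\varphi_\sigma*G_0$, where $\varphi_\sigma$ is the Gaussian density. We have
$$\int_{-\delta}^\delta\varphi_\sigma(y+x)\,\mathrm dx=\varphi_\sigma(y)\int_{-\delta}^\delta e^{-x^2/(2\sigma^2)}\cosh(xy/\sigma^2)\,\mathrm dx\ge\frac{\varphi_\sigma(y)}5,$$
so $Q\ge g/5$. By the Cauchy–Schwarz inequality,
$$\int\frac{(h*g)^2}g\le\int\frac{(h*\varphi_\sigma)^2}{\varphi_\sigma}=\iint h(x)h(x')e^{xx'/\sigma^2}\mathrm dx\,\mathrm dx'=\sum_{j\ge0}\frac{(\int x^jh)^2}{j!\,\sigma^{2j}}.$$
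The same holds for $H$. If $h\in\mathcal H_k$, the moments of order $j$ of $h$ and $H$ vanish for $j<k-1$, and are at most $8^{-j}\|h\|$ in absolute value otherwise. Using $(k-1)!\ge(k/e)^{k-1}$, we obtain
$$\mathcal I_G(h)\le C(k\sigma^2)^{-(k-1)}\|h\|^2,\qquad h\in\mathcal H_k.\tag{7}$$

**Proof of Theorem 3.1(ii).** Let $\sigma^2=n/M$ and $\ell=\log(n/M)+\log\log n$. Then $e^\ell=\sigma^2\log n$ and $\kappa=(\log n)/\ell$. Take $k=\lceil2\kappa\rceil+3\le10\kappa$.

Since $\ell\le e^{\ell/2}$, we have $k\sigma^2\ge e^\ell/\ell\ge e^{\ell/2}$. Hence
$$(k\sigma^2)^{k-1}\ge e^{\kappa\ell}=n.\tag{8}$$
With (7), this gives the first condition of Lemma 6.4.

Outside $[-\sigma\sqrt{2\log n},\sigma\sqrt{2\log n}]$ the law $G$ has mass at most $1/n$. Thus $K_n\le C\sigma\sqrt{\log n}$, and
$$\frac MnK_n\le\frac{C\sqrt{\log n}}\sigma=Ce^{-\ell/2}\log n\le C\kappa\le Ck^{2s+1}.$$
Lemma 6.4 gives the result. □

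**The NS-model.** An independent noise sample has the same law under all hypotheses, and does not change the divergences. Lemma 6.4 with $M=0$ therefore applies to the NS-model, whatever the size of its noise sample. For $G=\mathcal N(0,n^{2\gamma})$, (7) allows the fixed value $k=\lceil1/(2\gamma)\rceil+3$. The minimax risk is then bounded away from zero, as claimed in Remark 2 and Section 4.1.

### 6.5. Proof of the oracle bounds

**Proof of Theorem 3.2(i).** All expectations are conditional on the errors, and $b=\hat K\ge4\vee\log n$.

*The kernel.* The characteristic function of $V$ is a multiple of the $b$-fold convolution of $\mathbb 1_{[-1/b,1/b]}$. It takes values in $[0,1]$ and vanishes outside $[-1,1]$. So $\rho$ is even, nonnegative and supported in $[-1,1]$, with $\int\rho\le1$ and
$$\rho^*(u)=\mathbb E\Big(1-\frac{|u+V|}{8b}\Big)_+.$$
The normalizing integral of the density of $V$ is at least 1, because its integrand exceeds $1/2$ on $[-1,1]$. Hence $\mathbb P(|V|\ge x)\le4(b/x)^{b-1}$, which gives
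$$\rho^*(u)\ge\tfrac14\ \text{ for }|u|\le2b,\qquad0\le\rho^*(u)\le32\cdot8^{-b}\ \text{ for }|u|\ge16b.\tag{9}$$

*Bias and variance.* The function $\theta:=\rho*f$ is supported in $[-2,2]$ and satisfies $0\le\theta\le L$. Moreover $\mathbb EZ=T\theta$. Put $r:=\theta-\Pi_{11b}\theta$. By (9) and $b\ge4\vee\log n$,
$$\Gamma(r)\le n\|r\|^2\le1024\,n\,64^{-b}\|f\|^2\le L.$$

Let $\Gamma(\cdot,\cdot)$ be the bilinear form associated with $\Gamma$. For a unit vector $t\in S_{11b}$, let $v\in S_{11b}$ solve $\Gamma(\cdot,v)=\langle\cdot,t\rangle$ on $S_{11b}$. The definition of $\hat K$ gives $\|v\|\le1/b$ and $\Gamma(v)\le1/b$. With $\phi:=Tv/N$, the normal equations read
$$\langle\hat\theta,t\rangle=\Gamma(\hat\theta,v)=\int Z\phi=\sum_{j=1}^n(\rho*\phi)(Y_j).$$
The summands are independent, and we have the three bounds
$$\begin{aligned}
|\mathbb E\langle\hat\theta-\theta,t\rangle|&=|\Gamma(r,v)|\le\sqrt{L/b},\\
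\operatorname{Var}\langle\hat\theta,t\rangle&\le\sum_j\mathbb E(\rho*\phi^2)(Y_j)=\int\phi^2\,T\theta\le L\int\phi^2N=L\,\Gamma(v)\le L/b,\\
\|\rho*\phi\|_\infty&\le\|v\|_\infty\le\tfrac12\sqrt{22b+1}\,\|v\|\le\sqrt{6/b}.
\end{aligned}$$

By (9), the linear map $\hat\theta\mapsto\tilde f_b$ has norm at most 4, and it sends $\theta$ to $f_b$. Consequently
$$\tilde f_b=f_b+\zeta+\sum_j\xi_j,\qquad\|\zeta\|^2\le16L/b.$$
Here the $\xi_j\in S_b$ are independent and centered with $\|\xi_j\|^2\le384/b$, and the covariance operator $\Sigma$ of $\xi:=\sum_j\xi_j$ has norm at most $16L/b$.

*Selection.* Let $\Xi_m:=\|\Pi_m\xi\|^2$. Since $\dim S_m\le3m$, we have $\mathbb E\Xi_m\le48Lm/b$. Expanding the square and using $L\ge1/2$,
$$\operatorname{Var}\Xi_m\le\sum_j\mathbb E\|\Pi_m\xi_j\|^4+2\|\Pi_m\Sigma\Pi_m\|_{\rm HS}^2\le\frac{CL^2m}{b^2}.$$
The inequality $(x-a)_+\le x^2/a$ for $a>0$ now yields
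$$\mathbb E(\Xi_m-96Lm/b)_+\le CL/b.\tag{10}$$

The function $\tilde f_m$ minimizes $\|t\|^2-2\langle t,\tilde f_b\rangle$ over $S_m$, with minimum $-\|\tilde f_m\|^2$. For every $m\in\mathcal M$, the definition of $\hat m$ therefore implies
$$\|\tilde f-f\|^2\le\|f-f_m\|^2+2\langle\tilde f-f_m,\zeta+\xi\rangle+\widehat{\rm pen}(m)-\widehat{\rm pen}(\hat m).$$
Since $\tilde f-f_m\in S_{m\vee\hat m}$, the second term on the right is at most
$$\tfrac14\|\tilde f-f_m\|^2+8\|\zeta\|^2+8\Xi_m+8\Xi_{\hat m}.$$
Using $\frac14\|\tilde f-f_m\|^2\le\frac12\|\tilde f-f\|^2+\frac12\|f-f_m\|^2$, we arrive at
$$\|\tilde f-f\|^2\le3\|f-f_m\|^2+2\widehat{\rm pen}(m)+16\Xi_m+16\|\zeta\|^2+16\sum_{m'\in\mathcal M}\Big(\Xi_{m'}-\frac{96Lm'}b\Big)_+.$$
Take expectations, and use (10), $16\,\mathbb E\Xi_m\le\widehat{\rm pen}(m)$ and $|\mathcal M|\le C\log b$. □

**Proof of Theorem 3.2(ii).** We may assume that $K_{n,A}$ exceeds a large constant depending on $A$, since otherwise the probability bound is trivial for small $c$.

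*Independent blocks.* Splitting the indices modulo 9, we find a finite set of $A$-regular indices whose blocks $B_i=[i-4,i+5)$ are disjoint and for which $\sum(1\wedge np_i)\ge K_{n,A}/10$. Let $R$ be the number of these blocks which contain an error. Then $\mathbb ER\ge(1-e^{-1})K_{n,A}/10$. By Lemma 6.1(iii), $R\ge K_{n,A}/40$ outside an event of probability at most $e^{-cK_{n,A}}$.

Condition on which errors fall into which block. Consider an occupied block, containing $N_i$ errors. For $t\in\mathbb L^2([-2,2])$ with $\|t\|=1$, put
$$\eta_j:=t(\cdot-\varepsilon_j)\mathbb 1_{[i-2,i+3)},\qquad\Gamma_i(t):=\frac1{N_i}\Big\|\sum_{\varepsilon_j\in B_i}\eta_j\Big\|^2 .$$
On $[i-2,i+3)$, only errors in $B_i$ contribute to $Tt$ and $N$. Hence $\Gamma(t)\ge\sum_i\Gamma_i(t)$, and the $R$ quadratic forms $\Gamma_i$ are conditionally independent.

*A small-ball estimate.* Within a block, the $\eta_j$ are i.i.d. copies of a variable $\eta$ with $\|\eta\|\le1$. Equality holds when the error lies in $[i,i+1)$, which has conditional probability at least $1/A$. Thus
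$$\mathbb E\Gamma_i(t)=\mathbb E\|\eta\|^2+(N_i-1)\|\mathbb E\eta\|^2\ge A^{-1}\vee N_i\|\mathbb E\eta\|^2 .$$
Expanding the fourth power gives $\mathbb E\|\sum_j(\eta_j-\mathbb E\eta)\|^4\le CN_i^2$. It follows that
$$\mathbb E\Gamma_i(t)^2\le8N_i^2\|\mathbb E\eta\|^4+C\le CA^2(\mathbb E\Gamma_i(t))^2.$$
The Paley–Zygmund inequality yields $\mathbb P(\Gamma_i(t)>1/(2A))\ge p$, where $p:=c/A^2$.

*Uniformity in $t$.* Let $b$ be the largest even integer not exceeding $c'R$, and $d=22b+1$. The small constant $c'=c'(A)$ is fixed below. Let $\Delta$ be the supremum, over a countable dense set of unit vectors $t\in S_{11b}$, of the absolute deviation of $\sum_i\mathbb 1\{\Gamma_i(t)>1/(2A)\}$ from its mean. Symmetrization and Lemma 6.1(ii) give
$$\mathbb E\Delta\le C\sqrt{Rd\log(8eR/d)}\le pR/4,$$
provided $c'$ is small. By the bounded differences inequality, $\Delta\le pR/2$ with probability at least $1-e^{-p^2R/8}$.

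On this event, by continuity, $\Gamma(t)\ge pR/(4A)$ for all unit vectors $t\in S_{11b}$. If also $c'\le p/(4A)$, then $\hat K\ge b\ge c'R/2$. This proves the probability bound.

*Comparison of the occupancy numbers.* Suppose that $p_i>0$ and $i$ is not 18-regular. Then $p_{i'}>2p_i$ for some $|i'-i|\le4$. Iterating, we reach an 18-regular index $i^\star$ with $p_i\le2^{-|i-i^\star|/4}p_{i^\star}$. For $0\le x\le n$,
$$\sum_{l\in\mathbb Z}\big(1\wedge2^{-|l|/4}x\big)\le C(1\wedge x)\log n.$$
Summing over the regular indices $i^\star$, with $x=np_{i^\star}$, gives $K_n\le CK_{n,18}\log n$. □

**Proof of Theorem 3.2(iii).** On $\{\hat K\ge4\vee\log n\}$, choose $m\asymp\hat K^{1/(2s+1)}$ in (i). By (4), the conditional risk is at most $C\hat K^{-2s/(2s+1)}$. On the complement it is at most $L$. Choose $C_A$ so that $cK_{n,A}\ge4\vee\log n$, and apply (ii). □

### 6.6. Proof of the corollaries

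**Proof of Corollary 3.3.** Theorem 3.1(i) gives $\mathcal R(G)\le C\kappa^{-2s}$. If $K_{n,A}<C_A\log n$, this suffices, because $\log n\le C\kappa^{2s+1}$. Otherwise, combine it with Theorem 3.2(iii).

For the lower bound, apply Lemma 6.4 with $k=\lceil2(\kappa\vee K_n^{1/(2s+1)})\rceil+3$. Its first condition follows from (7) and (8) with $\sigma=1$. The second holds by the choice of $k$. □

**Proof of Corollary 4.1.** For $\sigma\ge n$, all $np_i\le1$ and $K_n=n$. For $\sigma<n$, splitting the sum at $|i|\asymp\sigma\sqrt{\log(e+n/\sigma)}$ gives $K_n\asymp\sigma\sqrt{\log(e+n/\sigma)}$.

If $\sigma\le2\sqrt{\log n}$, then $K_n\le C\log n$, and both sides of Corollary 3.3 have order $\kappa^{-2s}$. Suppose that $\sigma>2\sqrt{\log n}$. All unit intervals which meet $[-\sigma^2,\sigma^2]$ are $A$-regular for a universal $A$. The others have total mass at most $e^{-\sigma^2/2}\le n^{-2}$. Since $K_n\ge1$, we get $K_{n,A}\ge K_n/2$, and the two sides match again. □

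**Proof of Corollary 4.2.** If $p_i\asymp(1+|i|)^{-1-\gamma}$, all indices are $A$-regular for some $A$, and $K_{n,A}=K_n\asymp n^{1/(1+\gamma)}$. Corollary 3.3 gives (i). With $\gamma=1$, it also gives the upper bound in (ii).

The Cauchy density $g(x)=\pi^{-1}\operatorname{Im}(x-\mathrm i)^{-1}$ satisfies $|g^{(j)}|\le j!\,g$ for $j\ge1$. Moreover $g(y+x)\asymp g(y)$ for $|x|\le\delta$, so $Q\asymp g$. For $h\in\mathcal H_k$ with $k\ge4$, Taylor's formula gives
$$|h*g|+|H*g|\le C8^{-k}\|h\|\,g,\qquad\text{and hence}\qquad\mathcal I_G(h)\le C64^{-k}\|h\|^2.$$
In the SE-model, apply Lemma 6.4 with $k=\lceil n^{1/(4s+2)}\rceil+3$. In the NS-model, apply it with $M=0$ and $k=\lceil\log n\rceil+3$. □

## References

[1] Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

[2] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

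[3] Birgé, L. and Massart, P. (1997). From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, pages 55–87. Springer.

[4] Brown, M. (1970). An $M/G/\infty$ estimation problem. *The Annals of Mathematical Statistics*, 41:651–654.

[5] Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

[6] Comte, F. and Lacour, C. (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. *Journal of the Royal Statistical Society: Series B*, 73:601–627.

[7] DeGroot, M. H., Feder, P. I., and Goel, P. K. (1971). Matchmaking. *The Annals of Mathematical Statistics*, 42:578–593.

[8] Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13:99–124.

[9] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50. arXiv:2006.14226.

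[10] Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. *Bernoulli*, 24:2531–2568.

[11] Hoffmann, M. and Trabs, M. (2023). Dispersal density estimation across scales. *The Annals of Statistics*, 51. arXiv:2108.05279.

[12] Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

[13] Johannes, J. (2009). Deconvolution with unknown error distribution. *The Annals of Statistics*, 37:2301–2323.

[14] Kappus, J. and Mabon, G. (2014). Adaptive density estimation in deconvolution problems with unknown error distribution. *Electronic Journal of Statistics*, 8:2879–2904.

[15] Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16:63–76.

[16] Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7:307–330.

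[17] Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8:691–717.

[18] Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83:543–553.

[19] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

[20] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015:12991–13008.
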